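# The Exact Asymptotic Price of Robustness in Optimal Output Regulation for Linear Systems with Unstructured Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal output regulation selects the stationary solution with the least input power (over-actuated systems), the least error power (under-actuated systems), or the least sum of both (linear quadratic tracking). This paper determines how closely error feedback can approach that solution when the plant is uncertain. Let $\alpha$ be the guaranteed relative deviation from the optimum and $\gamma$ the gain from disturbances to this deviation. We prove that, as $\alpha\to0$, the least possible product $\alpha\gamma$ tends to $\sqrt{kq}$ for linear time-varying controllers and to $\sqrt k$ for arbitrary causal controllers. With $m$ inputs and $p$ outputs, $(k,q)$ equals $(m-p,p)$, $(m,p-m)$ and $(m,p)$ in the three problems. The exogenous signals are bounded and have known frequencies. The plant family must contain an arbitrarily small ball of unstructured uncertainty and have a common time-invariant stabilizer with uniform bounds. Under-actuated families must be uniformly non-resonant. For over-actuated families the stabilizer must be a classical robust regulator; our linear design then tracks exactly, and our nonlinear design tracks within any prescribed tolerance. Under these assumptions, the price depends neither on the dynamics nor on the size of the uncertainty.

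## I. Introduction

Output regulation owes much of its practical value to the internal model principle: a single error feedback removes the tracking error for every plant that it stabilizes [6], [11]. For non-square systems, one asks for more. Surplus actuators should be used economically, and an unavoidable error should be as small as possible.

Bernhard and Adamy [3] solved both problems, and linked them to linear quadratic tracking, by new regulator equations. Their control is computed from an exact model. This leaves open how much of the robustness of the classical theory survives once optimality is required.

In this paper, we show that robust optimality has a price in disturbance sensitivity. Near optimality, this price is determined by the numbers of inputs and outputs alone.

### A. Problem Formulation and Main Contribution

We consider the systems
$$\dot x=Ax+B(u-n_u)+E_dw,\qquad e=Cx+D_dw+n_e,\qquad \dot w=\bar Aw, \tag{1}$$
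with input $u\in\mathbb R^m$, tracking error $e\in\mathbb R^p$ and unmodeled disturbance $n=(n_e,n_u)$. The plant $(A,B,C)$ belongs to a known family $\mathcal P$, whose members may have different orders. The matrices $E_d,D_d$ and the initial states are unknown.

The three problems of [3] ask for a stationary solution that minimizes the power of a signal $v\in\mathbb R^N$. They are two optimal output regulation problems (OORP) and a linear quadratic tracking problem (LQTP). Positive definite weights are absorbed by scaling $e$ and $u$. In the table, $k$ counts the free directions of $v$, and $q=N-k$.

| Problem | $v$ | Constraint | $k$ | $q$ |
|---|---|---|---|---|
| OORP 1 ($m>p$) | $u$ | $e\equiv0$ | $m-p$ | $p$ |
| OORP 2 ($m<p$) | $e$ | none | $m$ | $p-m$ |
| LQTP | $(e,u)$ | none | $m$ | $p$ |

Let $v^*$ be the optimal stationary signal of the true system for $n=0$. We let $n$ act on the channels of $v$ only and regard it as $\mathbb R^N$-valued. The norm of $L_2[0,T]$ is denoted by $\|\cdot\|_T$.

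**Robust Optimal ORP.** Find a controller $e\mapsto u$ such that
$$\|v-v^*\|_T\le\alpha\|v^*\|_T+\gamma\|n\|_T+o(\sqrt T)\quad\text{as }T\to\infty \tag{2}$$
for every plant in $\mathcal P$, all $E_d,D_d,x(0),w(0)$, and every $n$ of finite power.

The number $\alpha^2$ is the relative excess cost, and $\gamma$ plays the role of the peak sensitivity (Section IV-A). Two questions arise:

1. How large must $\gamma$ be if $\alpha$ is small?
2. Which controllers attain this limit, and does nonlinear feedback help?

Let $\gamma_{\rm lin}(\alpha)$ be the infimum of $\gamma$ in (2) over all linear controllers, and $\gamma_{\rm all}(\alpha)$ the infimum over all controllers. Our **main contribution** is that
$$\lim_{\alpha\to0}\alpha\,\gamma_{\rm lin}(\alpha)=\sqrt{kq},\qquad \lim_{\alpha\to0}\alpha\,\gamma_{\rm all}(\alpha)=\sqrt k. \tag{3}$$
This holds under Assumptions 1–4 below: a bounded exosystem, a common stabilizer, non-resonance, and some unstructured uncertainty.

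For example, the best linear controller for an under-actuated family wastes asymptotically the fraction $m(p-m)/\gamma^2$ of the optimal error power. In general, $kq$ is the dimension of the Grassmannian of $k$-planes in $N$-space.

Inequality (2) does not contain the constraint of OORP 1, and our lower bounds do not need it. Our linear design satisfies it asymptotically and exactly. Our nonlinear design satisfies it within any prescribed relative tolerance.

### B. State of the Art

Optimal stationary solutions of non-square systems are studied in [3], [7], [12] and [16]. Optimal steady-state control [18] reaches the optimum under unknown constant disturbances, using the plant's subspace of equilibria. Exosystem disturbances are treated in [4]. With an inexact steady-state gain, feedback optimization converges to an approximate solution [21], and the survey [13] lists model uncertainty among the open directions. The recent work [9] recovers optimal transients of square plants from exact data.

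Model knowledge can be replaced by probing or adaptation, as in extremum seeking [17], model-free feedback optimization [14] and adaptive harmonic control [15]. These works analyze particular algorithms. We are not aware of a sharp bound on the trade-off (2) over all controllers, or over all linear controllers.

We borrow several ideas. Products with an unknown plant are obtained from dedicated experiments in iterative learning control [20]. Miller [19] combines linear probing with polynomial approximation over compact sets of plants. Our linear lower bound averages over a hypercube, as in Assouad's method [1], and resembles the quantum adversary bound [2]. The main new ingredient is a plant-independent *linear* test for optimality, built from exterior powers, that matches the lower bound on the whole Grassmannian.

### C. Outline

Section II states the assumptions and reduces the three problems to one geometric problem. Section III proves the lower bounds, constructs the controllers and derives (3). Section IV interprets the result and states its limitations. The appendices contain two filtering lemmas and the algebraic constructions.

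## II. Preliminaries

### A. Mathematical Notations

We write $|\cdot|$ for the Euclidean and Frobenius norms and $\|\cdot\|_2$ for the spectral norm. The conjugate transpose is $M^{\mathsf H}$, the pseudoinverse is $M^+$, and $\mathsf e_i$ is a standard unit vector. Inner products are linear in the second argument. For real-linear maps we use their real parts.

A signal has *finite power* if $\|f\|_T=O(\sqrt T)$. The sinusoid with frequency $\omega>0$ and *phasor* $a$ is $\sqrt2\operatorname{Re}(ae^{j\omega t})$. For $\omega=0$ it is the real constant $a$. In both cases its power is $|a|^2$.

A *filter* is a stable, proper, real-rational transfer matrix. If the strictly proper part of a filter $\Psi$ has impulse response $\psi$, we put
$$\|\Psi\|_1=\|\Psi(\infty)\|_2+\int_0^\infty(1+t)\|\psi(t)\|_2\,dt .$$
This norm is submultiplicative. It bounds the $H_\infty$ norm $\|\Psi\|_\infty$ and the Lipschitz constant of $\omega\mapsto\Psi(j\omega)$.

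### B. Definitions and Basic Assumptions

**Definition 1 (Controller).** A controller is a causal map $e\mapsto u$ such that the loop with (1) has a unique locally square-integrable solution for every plant in $\mathcal P$, all exogenous data and initial states, and every locally square-integrable $n$. It may be time-varying, nonlinear or infinite-dimensional.

Put $z=(e,u)$.

**Assumption 1.** The matrix $\bar A$ is diagonalizable with imaginary spectrum. Its nonempty set $\Omega$ of frequencies $\omega\ge0$ is known.

**Assumption 2.** There is an $m\times(p+m)$ filter $K=[K_e\;K_u]$ with $K_u(\infty)=I$ such that the feedback $Kz=\tilde u$ exponentially stabilizes every plant in $\mathcal P$. The transfer matrix $G$ from the new input $\tilde u$ to $z$ satisfies $\sup_{\mathcal P}\|G\|_1<\infty$.

We denote the rows of $G$ that belong to $e$, $u$ and $v$ by $G_e$, $G_u$ and $G_v$.

**Assumption 3.** For all $\omega\in\Omega$, we have $\operatorname{rank}K_u(j\omega)=m-p$ in OORP 1, and $\inf_{\mathcal P}\sigma_{\min}(G_e(j\omega))>0$ in OORP 2. Nothing is required in LQTP.

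The first condition says that $K$ contains the usual $p$-fold internal model. The second is a uniform version of the non-resonance condition in [3].

For a plant $\Sigma_0$ and a strictly proper $N\times N$ filter $\Delta$ acting on the channels of $v$, define the plant $\Sigma_\Delta$ as follows: $z$ is a zero-state trajectory of $\Sigma_\Delta$ if and only if $(I-\Delta)z$ is one of $\Sigma_0$. In the three problems, this is input multiplicative, output multiplicative and graph uncertainty, respectively.

**Assumption 4.** For some $\Sigma_0$ and $\delta_0>0$, the family $\mathcal P$ contains all $\Sigma_\Delta$ with $\|\Delta\|_1\le\delta_0$.

**Remark 1.** Assumptions 2–4 hold for a small ball around any stabilizable and detectable plant, provided that it is non-resonant in OORP 1 and 2. They also admit large families. In LQTP, one may take $K=[0\;I]$ and all stable plants of all orders with $\|C(sI-A)^{-1}B\|_1\le c$, for any $c>0$.

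### C. A Unifying Geometric Approach

With the feedback of Assumption 2,
$$z=G\tilde u+Sn+d+\text{(decaying term)},\qquad S=I-GK. \tag{4}$$
The formula for $S$ holds because $z=n$, $\tilde u=Kn$ solves the loop with $x=0$, $w=0$. The signal $d$ is a sum of sinusoids whose phasors satisfy $K(j\omega)d_\omega=0$.

Fix $\omega\in\Omega$. Since $KG=I$, the matrix $K(j\omega)$ has rank $m$. In OORP 1, Assumption 3 therefore yields a matrix $Z$ with $ZK(j\omega)=[I_p\;0]$. Let the columns of $V$ be an orthonormal basis of $\operatorname{null}Z=\operatorname{range}K_u(j\omega)$. In the other two problems, let $V=I$. Define
$$M=G_v(j\omega)V\in\mathbb C^{N\times k},\qquad U=\operatorname{range}M .$$
Let $P$ be the orthogonal projector onto $U$, and $P^\perp=I-P$. For $\omega=0$, all these matrices are real. Let $S_v$ be the block of $S$ from $n$ to $v$.

**Lemma 1.** Under Assumptions 1–3:

(a) The matrices $M$ lie in a compact set $\mathcal M$ of matrices of rank $k$.

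(b) The feasible stationary phasors of $v$ form the affine space $d_{\omega,v}+U$. The phasor of $v^*$ is $r=P^\perp d_{\omega,v}$.

(c) We have $P^\perp S_v(j\omega)=P^\perp$. In OORP 1, $G_e(j\omega)=Z$, and the $e$-rows of $S(j\omega)$ vanish.

*Proof:* In OORP 1, multiplying $KG=I$ and $Kd_\omega=0$ by $Z$ gives $G_e=Z$ and $d_{\omega,e}=0$. Thus the $e$-rows of $S$ are $[I\;0]-ZK=0$. In all three problems, $I-S_v=G_vK_v$, where the columns $K_v$ of $K$ lie in $\operatorname{range}V$. This proves (c).

The matrices $M$ are bounded. They are uniformly injective by $K_uM=V$ in OORP 1, by Assumption 3 in OORP 2, and by $KM=I$ in LQTP. This proves (a).

Every stationary solution of the plant is one of the loop, with $\tilde u=Kz$. Hence the stationary phasors of $z$ form $d_\omega+\operatorname{range}G(j\omega)$. In OORP 1, the constraint restricts the phasor of $\tilde u$ to $\operatorname{range}V$. Since powers add over frequencies, (b) follows. ∎

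In all three problems, the controller must therefore make a phasor orthogonal to an unknown subspace $U$.

## III. Robust Optimal Output Regulation for Linear Systems

### A. If a Controller Is Nearly Optimal for Every Plant

Such a controller must detect small rotations of $U$. It can see them only through its own deviation from the optimum, and a disturbance can imitate what it sees. This leads to our **first main result**.

**Theorem 1.** Let Assumptions 1–4 hold. There are $\alpha_0,c>0$ such that every controller satisfying (2) with $0<\alpha\le\alpha_0$ obeys
$$\alpha\gamma\ge\sqrt k\,(1-c\sqrt\alpha).$$
If the controller is linear, then
$$\alpha\gamma\ge\sqrt{kq}\,(1-c\sqrt\alpha).$$
In particular, no controller achieves $\alpha=0$ with finite $\gamma$.

*Proof:* Fix a free ultrafilter on $T\in\mathbb N$. Limits of $\frac1T\int_0^Tf^{\mathsf T}g\,dt$ along it define a semi-inner product on the signals of finite power. Denote its seminorm by $\|\cdot\|_{\rm p}$. A filter $\Psi$ has gain at most $\|\Psi\|_\infty$ in this seminorm.

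Fix $\omega\in\Omega$. Let $V_1$ and $V_2$ be orthonormal bases of $U$ and $U^\perp$ for $\Sigma_0$. Lemma A.1 provides strictly proper filters with
$$\Theta_1(j\omega)=V_1^{\mathsf H},\qquad\Theta_2(j\omega)=V_2,\qquad\|\Theta_1\|_\infty,\|\Theta_2\|_\infty\le1.$$
Put $\delta=\sqrt\alpha$ and $\Delta_X=\Theta_2X\Theta_1$ for $X\in\{0,\delta\}^{q\times k}$. For small $\alpha$, the corresponding plants lie in $\mathcal P$. Their subspaces are $U_X=\operatorname{range}(V_1+V_2X)$.

Let $\mathcal S_X$ be the closed-loop map $n\mapsto v$ for plant $X$, zero initial state and $w=0$. A sinusoidal disturbance $d$ of frequency $\omega$ can also be generated through $E_d$ and $D_d$. Hence (2) gives
$$\|\mathcal S_X(d+n)-v_X^*(d)\|_{\rm p}\le\alpha\|d\|_{\rm p}+\gamma\|n\|_{\rm p}, \tag{5}$$
where $v_X^*(d)$ is obtained by projecting the phasor of $d$ onto $U_X^\perp$. Moreover,
$$\mathcal S_{X'}d=\mathcal S_X\Big(d+(I-\Delta_X)^{-1}(\Delta_{X'}-\Delta_X)(\mathcal S_{X'}d-d)\Big). \tag{6}$$
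Indeed, let $v=\mathcal S_{X'}d$ and let $n$ be the argument on the right. Then $(I-\Delta_X)(v-n)=(I-\Delta_{X'})(v-d)$. The same pair $(e,u)$ therefore solves both loops, and uniqueness gives (6).

Let $d_i$ have the phasor $V_2\mathsf e_i$. Then $v_X^*(d_i)$ has the phasor
$$(V_2-V_1X^{\mathsf T})(I+XX^{\mathsf T})^{-1}\mathsf e_i. \tag{7}$$
Define the scalar signals $g_{il}(X)=\mathsf e_l^{\mathsf T}\Theta_1\big(\mathcal S_Xd_i-v_X^*(d_i)\big)$. By (5),
$$\sum_{l=1}^k\|g_{il}(X)\|_{\rm p}^2\le\alpha^2. \tag{8}$$

*Arbitrary controllers.* Use (6) with $d=d_1$, $X'=0$ and $X=\delta\mathsf e_1\mathsf e_l^{\mathsf T}$. We have $v_0^*(d_1)=d_1$, and its distance from $v_X^*(d_1)$ is $\delta/\sqrt{1+\delta^2}$. Applying (5) to both plants yields
$$\frac{\delta}{\sqrt{1+\delta^2}}\le2\alpha+\frac{\gamma\delta}{1-\delta}\|g_{1l}(0)\|_{\rm p}.$$
Thus $\gamma\|g_{1l}(0)\|_{\rm p}\ge1-c\delta$. Squaring, summing over $l$ and using (8) proves the first bound.

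*Linear controllers.* Let $\pi_l(v)$ be the semi-inner product of $v$ with the sinusoid of phasor $V_1\mathsf e_l$. By (5) and (7),
$$\pi_l(\mathcal S_Xd_i)=-X_{il}+O(\delta^2).$$
Let $X^{il}$ be $X$ with its $(i,l)$ entry flipped. Use (6) with $X'=X^{il}$ and $d=d_i$, subtract $\mathcal S_Xd_i$, apply $\pi_l$, and divide by $X_{il}-X'_{il}=\pm\delta$. This gives
$$1+O(\delta)=-\pi_l\Big(\mathcal S_X(I-\Delta_X)^{-1}\Theta_2\mathsf e_i\,\mathsf e_l^{\mathsf T}\Theta_1(\mathcal S_{X'}d_i-d_i)\Big).$$
The part $v_{X'}^*(d_i)-d_i$ of the last signal is a sinusoid of amplitude $O(\delta)$. Filtering turns it into another such sinusoid plus a decaying term. By (5), it contributes $O(\delta)$, independently of $\gamma$. Summing over $i$, we obtain
$$q(1-c\delta)\le-\pi_l\Big(\mathcal S_X(I-\Delta_X)^{-1}\Theta_2\sum_i\mathsf e_ig_{il}(X^{il})\Big)\le\frac{\gamma}{1-\delta\sqrt{kq}}\Big(\sum_i\|g_{il}(X^{il})\|_{\rm p}^2\Big)^{1/2}.$$
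Now square, sum over $l$, and average over all $X$. Each flip permutes the hypercube, so (8) gives $kq^2(1-c\delta)^2\le\gamma^2q\alpha^2$ with a larger $c$. This is the second bound.

Finally, (2) with $\alpha=0$ implies (2) for every $\alpha>0$, which contradicts the first bound. ∎

### B. If a Probing Law Is Available

To reach these bounds, we add $h$ small sinusoids at frequencies near $\omega$. Let $y_0$ be the phasor of $v$ at $\omega$, and let the columns of $Y\in\mathbb C^{N\times h}$ be the rescaled phasors at the added frequencies. Ideally, these columns lie in $U$, so only a disturbance can produce $P^\perp Y$.

**Definition 2 (Probing law).** A probing law with constants $\kappa_1,\kappa_2$ consists of an integer $h$ and two maps, defined for every orthogonal projector $P$ of rank $k$ with range $U$:

- a *target* $Y^*(P,r)\in U^h$ for each $r\perp U$, with $|Y^*|\le\kappa_1|r|$;
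- a *correction* $\Upsilon(P,y)=(\Upsilon_0,\Upsilon_1)\in U\times U^h$, Borel measurable in $y=(y_0,Y)$.

With $y^*=(r,Y^*(P,r))$, we require for all $P,P',y$ and $r\perp U$ that
$$|\Upsilon_0(P,y)-Py_0|\le\kappa_2|P^\perp Y|, \tag{9a}$$
$$|\Upsilon_1(P,y)-PY+Y^*(P,r)|\le c\big(|y_0-r|+|P^\perp Y|\big), \tag{9b}$$
$$|\Upsilon(P',y)-\Upsilon(P,y)|\le\varpi(\|P'-P\|_2)\,|y-y^*|. \tag{9c}$$
Here $c$ is a constant, and $\varpi$ is a bounded function that tends to zero at zero. The law is *linear* if $\Upsilon$ is real-linear in $y$.

These conditions imply
$$|\Upsilon(P',y)|\le c\,|y-y^*|\quad\text{for every }P'. \tag{10}$$
So at the target, the correction vanishes even when it is evaluated for a wrong plant. Further experiments driven by the correction are therefore free of stationary cost. The following two lemmas are proved in Appendix B.

**Lemma 2.** For every $\tau>0$, there is a linear probing law with $\kappa_1=\sqrt{k(1+\tau^2)}$ and $\kappa_2=\sqrt q$.

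**Lemma 3.** There is a probing law with $\kappa_1=\sqrt k$ and $\kappa_2=1$.

Our **second main result** turns any probing law into a controller that does not know $P$.

**Theorem 2.** Let Assumptions 1–3 hold, and let a probing law and $\tau>0$ be given. For every sufficiently small $\epsilon>0$, some controller satisfies (2) with
$$\alpha=(\kappa_1+\tau)\epsilon,\qquad\gamma=(\kappa_2+\tau)/\epsilon,$$
and with $O(1)$ in place of $o(\sqrt T)$. In OORP 1, it can be chosen such that $\|e\|_T\le\tau'\|v^*\|_T+O(1)$ for $n=0$, where $\tau'>0$ is arbitrary.

If the law is linear, the controller is linear and finite-dimensional with quasi-periodic coefficients. Each closed loop is then uniformly exponentially stable, and in OORP 1 we have $e(t)\to0$ for $n=0$.

*Proof:* We choose small parameters in the order $\tau_1,\lambda,\epsilon,\sigma$. Constants $c$ depend only on the law and the problem data. Constants $c_1$ may also depend on the polynomials of Step 1. We drop the index $T$ from signal norms. The symbol $O(1)$ stands for a bound that is independent of $T$ and proportional to the size of the initial states, including $w(0)$. The construction is made for each $\omega\in\Omega$, and norms refer to signals stacked over $\Omega$.

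*Step 1: Polynomial approximation.* There are finitely many $M_a\in\mathcal M$, with projectors $P_a$, and real polynomials $p_a$ in the entries of $\operatorname{Re}M$ and $\operatorname{Im}M$, such that
$$\Big|\sum_ap_a(M)\,MM_a^+\Upsilon(P_a,y)-\Upsilon(P,y)\Big|\le\tau_1|y-y^*| \tag{11}$$
for all $M\in\mathcal M$, $y$ and $r$. To see this, write
$$MM_a^+\Upsilon(P_a,y)=\Upsilon(P_a,y)+(M-M_a)M_a^+\Upsilon(P_a,y).$$
By (9c) and (10), inequality (11) holds with $\tau_1/2$ for a sufficiently fine continuous partition of unity in place of the $p_a$. By (10) and the Weierstrass theorem, we may replace the partition by polynomials. For $\omega=0$, where $M$ and $y_0$ are real, we use the real part of $\Upsilon_0$. This preserves (9).

*Step 2: The controller.* For each $\omega$, we use one main carrier at $\omega$, together with $h$ probing carriers and finitely many auxiliary carriers near $\omega$. Their scales $\epsilon_i$ are $1$, $\epsilon$ and $\sqrt\epsilon$, respectively. Let $W(t)\xi$ be the sum of the sinusoids with the carrier frequencies and the phasors $\xi_i$. We set
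$$Kz=W\xi,\qquad\dot{\hat z}=\mu W^{\mathsf T}(z-W\hat z),\qquad\xi_i=\epsilon_iVb_i+Z^+\theta_i,\qquad\dot\theta_i=-\mu\hat e_i. \tag{12}$$
The states $\theta_i$ are present only in OORP 1. The amplitudes $b_i$ are specified below.

The frequencies and $\mu$ are supplied by Lemma A.2 for the tolerance $\sigma$. We use the error bound $\mathcal E$ of that lemma, absorb further $O(1)$ terms into it, and put $\mathcal N=\|n\|+\mathcal E$. From now on, time is measured in units of $1/\mu$. A prime denotes the derivative, and $F=1/(s+1)$.

In OORP 1, Lemma 1(c) and (A.1) give $\theta'=-F\theta-\varrho_e$. Since $s^2+s+1$ is Hurwitz,
$$\|\theta\|+\|\theta'\|\le c\mathcal E. \tag{13}$$
Let $b_0^*$ be the optimal main amplitude, and put $\hat y_i=\hat v_i/\epsilon_i$. By (A.1),
$$\hat y_0=r+FM(b_0-b_0^*)+\eta_0,\qquad\hat y_i=FMb_i+\eta_i\quad(i\ne0), \tag{14}$$
where $\|\eta_i\|\le c\mathcal N/\epsilon_i$. By Lemma 1(c), the errors $\eta_{\rm pr}$ on the probing carriers also satisfy
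$$\|P^\perp\eta_{\rm pr}\|\le(\|n\|+c\mathcal E)/\epsilon. \tag{15}$$

The auxiliary carriers let the plant multiply. Given a real signal $f$, the controller sets $b_i=(Ff)\mathsf e_l$ on a fresh auxiliary carrier. It then reads the real or imaginary part of an entry of $\hat y_i$. By (14), this is $F^2f$ times the real or imaginary part of an entry of $M$, up to an error of norm at most $c\mathcal N/\sqrt\epsilon$. A cascade of $\ell$ such stages multiplies $F^{2\ell}f$ by any monomial of degree $\ell$. All these operations are linear in $f$.

Let $y$ collect the main and probing estimates $\hat y_i$. If the law is nonlinear, we delay $y$ by one time unit, with zero initial history. The loop is then well posed by the method of steps. Apply the cascades to the real coordinates of $M_a^+\Upsilon(P_a,y)$ and combine the results with the coefficients of the $p_a$. Call the sum $g$. The main and probing amplitudes obey
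$$b'=-\lambda g. \tag{16}$$
Since $(F^{2\ell}-1)/s$ is stable, (10) and (11) yield
$$Mg=\Upsilon(P,y)+g_1+g_2'+g_3, \tag{17}$$
where $g_2(0)=0$ and
$$\|g_1\|\le\tau_1\|y-y^*\|,\qquad\|g_2\|\le c_1\|y-y^*\|,\qquad\|g_3\|\le c_1\mathcal N/\sqrt\epsilon.$$

*Step 3: The slow loop.* Put
$$\chi=(\chi_0,\chi_1)=\big(M(b_0-b_0^*),\,Mb_{\rm pr}-Y^*\big).$$
By (14), $y-y^*=\tilde F\chi+\eta$, where $\tilde F=F$ or $\tilde F=e^{-s}F$. The possibly delayed error $\eta$ obeys the same bounds as before. In particular, $\|y-y^*\|\le\|\chi\|+c\mathcal N/\epsilon$.

By (9a), (9b) and (15), we have $\Upsilon(P,y)=\tilde F\chi+(f_0,f_1)$ with
$$\|f_0\|\le\kappa_2(\|n\|+c\mathcal E)/\epsilon+c\mathcal N,\qquad\|f_1\|\le c\|\chi_0\|+c\mathcal N/\epsilon. \tag{18}$$
Because $\|(\tilde F-1)/s\|_\infty\le2$, we may write $\tilde F\chi=\chi+g_4'$ with $\|g_4\|\le2\|\chi\|$. Equations (16) and (17) then give, up to a decaying term,
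$$\chi=-\frac{\lambda}{s+\lambda}\Big[(f_0,f_1)+g_1+g_3+s(g_2+g_4)\Big].$$
The filters $\lambda/(s+\lambda)$ and $\lambda s/(s+\lambda)$ have gains $1$ and $\lambda$. Choose $\lambda(2+c_1)\le\tau_1$, and take $\epsilon$ so small that $c_1\sqrt\epsilon\le\tau_1$ for every constant $c_1\ge1$ in this proof. Then
$$\|\chi_i\|\le\|f_i\|+2\tau_1\|\chi\|+c\tau_1\mathcal N/\epsilon,\qquad i=0,1.$$
The bounds (18) are triangular. For small $\tau_1$, we therefore obtain
$$\|\chi\|\le c\mathcal N/\epsilon,\qquad\|\chi_0\|\le\big((\kappa_2+c\tau_1)\|n\|+c\mathcal E\big)/\epsilon. \tag{19}$$

*Step 4: Performance.* By (10) and (19), the auxiliary amplitudes $b_i$ have total norm at most $c_1\mathcal N/\epsilon$. The constant signal $Y^*$ has norm at most $\kappa_1\|v^*\|+O(1)$. Hence (A.2) gives
$$\begin{aligned}\|v-v^*\|&\le\|\chi_0\|+\epsilon\big(\kappa_1\|v^*\|+\|\chi_1\|\big)+c_1\mathcal N/\sqrt\epsilon+c\mathcal N\\&\le\kappa_1\epsilon\|v^*\|+\big((\kappa_2+c\tau_1)\|n\|+c\mathcal E\big)/\epsilon.\end{aligned} \tag{20}$$
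Each component of $b$ and $\theta$ is a state whose derivative is a combination of signals bounded above. Thus
$$\|\xi-\xi^*\|+\|\xi'\|\le c_2(\|v^*\|+\mathcal N)$$
with $c_2\ge1$ independent of $\sigma$. Inserting this into the definition of $\mathcal E$ gives, for $\sigma c_2\le1/2$,
$$\mathcal E\le4c_2\sigma(\|v^*\|+\|n\|)+O(1). \tag{21}$$
With $c\tau_1\le\tau/2$ and $\sigma$ small, (20) and (21) prove (2). In OORP 1 with $n=0$, inequality (A.2) for $e$ and (13) give $\|e\|\le c\mathcal E$. This yields the tolerance $\tau'$.

*Step 5: Linear laws.* The controller is now a linear differential equation with bounded quasi-periodic coefficients. For $n=0$ and $w=0$, (21) gives $\mathcal E=O(1)$. The estimates above, (A.1) and Assumption 2 then bound the $L_2$ norm of all closed-loop states by a multiple of the initial state. This bound is uniform in the initial time, because the phases of the carriers play no role. By Datko's theorem [5], a linear system with bounded coefficients and this property is uniformly exponentially stable.

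Finally, consider OORP 1 with $n=0$, and let $\nu_i$ be the carrier frequencies. The equations
$$b'=0,\qquad\theta'=0,\qquad\hat z_i=G(j\nu_i)\xi_i+d_i,$$
with $d_i=d_\omega$ on the main carriers and $d_i=0$ otherwise, form a square real-linear system for constant $(b,\theta,\hat z)$. Here $b$ includes the auxiliary amplitudes. Each solution yields an exact closed-loop trajectory with $z=W\hat z$.

For $w=0$, stability allows only the zero solution. Hence the system is solvable for every $d$. On the resulting trajectory, $\theta'=0$ forces $\hat e=0$ and so $e\equiv0$. All other trajectories converge to it. ∎

### C. The Price of Robustness

Combining the two bounds gives our **third main result**.

**Theorem 3.** Under Assumptions 1–4, both limits in (3) hold for OORP 1, OORP 2 and LQTP. The linear limit is unchanged if one also requires finite controller order, uniform exponential stability and, in OORP 1, $e(t)\to0$ for $n=0$.

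*Proof:* Theorem 1 gives the lower bounds. For small $\alpha$, apply Theorem 2 with $\epsilon=\alpha/(\kappa_1+\tau)$. The resulting controller has $\alpha\gamma=(\kappa_1+\tau)(\kappa_2+\tau)$. Insert the constants of Lemma 2 or Lemma 3 and let $\tau\to0$. ∎

## IV. Discussion

### A. Excess Cost and Robustness Margin

Let $n=0$, let $z$ have finite power and, in OORP 1, let $e\to0$. Up to a decaying term, $z-z^*=Gf$ with $f=K(z-z^*)$. The Fourier coefficient $\frac1T\int_0^T(Gf)e^{-j\omega t}dt$ equals $G(j\omega)$ times that of $f$, up to $o(1)$. Hence the coefficient of $v-v^*$ approaches $U$, which is orthogonal to $r$. It follows that
$$\|v\|_T^2=\|v^*\|_T^2+\|v-v^*\|_T^2+o(T).$$
Thus (2) with $n=0$ says that the power exceeds its minimum by at most the fraction $\alpha^2$.

For linear controllers, Theorem 3 remains true if $\gamma$ is read as the $L_2$ gain from $n$ to $v$. Such a gain implies the disturbance part of (2), and our design has $L_2$ gain at most $\gamma$. In LQTP, the inverse of this gain is the gap-metric robustness margin [10]. As this margin tends to zero, the least relative excess cost is asymptotically $mp$ times its square.

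### B. If the System Is Square

For $m=p$, a classical robust regulator enforces $e\to0$ with finite sensitivity. This agrees with the formulas $kq=p(m-p)$ and $kq=m(p-m)$, which both vanish. In LQTP, the price remains positive.

The scalar case shows the mechanism. Consider a stable plant with unknown static gain $g$ and a constant reference. The stationary values $(e_0,u_0)$ minimize $e_0^2+u_0^2$ if and only if $u_0+ge_0=0$. Require the phasors of a slow probing sinusoid to satisfy
$$u_1=\epsilon e_0,\qquad e_1=-\epsilon u_0.$$
These relations are linear and do not contain $g$. Since the plant imposes $e_1\approx gu_1$, they enforce the optimality condition. The probing has relative size $\epsilon$, and a disturbance on it is amplified by $1/\epsilon$. Lemma 2 is the sharp multivariable form of this observation.

### C. Limitations

Only the lower bounds use Assumption 4. For structured uncertainty, the constants in (3) are upper bounds that need not be sharp.

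The result is asymptotic. The range of $\alpha$ in which it is accurate depends on $\mathcal P$. Our controllers may have high order and converge slowly, so they establish the limit without being tuned for implementation.

If exact tracking is imposed on nonlinear controllers in OORP 1, we have only shown that the asymptotic product lies between $\sqrt{m-p}$ and $\sqrt{p(m-p)}$. These bounds coincide for $p=1$.

## V. Conclusion

Under a common stabilizer, non-resonance and unstructured uncertainty, optimal output regulation cannot be both exact and of finite sensitivity. It can be approached arbitrarily closely, even by exponentially stabilizing linear feedback. The least product of deviation and sensitivity tends to $\sqrt{kq}$ for linear controllers, and nonlinear feedback improves it by exactly the factor $\sqrt q$. In this limit, a large family of plants costs no more than an arbitrarily small ball.

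## Appendix A

The first lemma is used for the lower bounds and the second for the controller.

**Lemma A.1.** Let $O$ be unitary, and real if $\omega=0$. There is a strictly proper filter $\Theta$ with $\Theta(j\omega)=O$ and $\|\Theta\|_\infty\le1$. The same holds for every submatrix of $O$.

*Proof:* For $\omega=0$, take $O/(s+1)$. Let $\omega>0$. The matrix $O^{\mathsf T}O$ is symmetric and unitary, so its real and imaginary parts are commuting real symmetric matrices. Hence $O^{\mathsf T}O=O_2^{\mathsf T}D^2O_2$ with $O_2$ real orthogonal and $D$ diagonal unitary. The matrix $O_1=OO_2^{\mathsf T}D^{-1}$ is unitary and satisfies $O_1^{\mathsf T}O_1=I$, so it is real.

In $O=O_1DO_2$, each diagonal entry of $D$ is the value at $j\omega$ of an all-pass filter $\pm1$ or $\pm(s-a)/(s+a)$ with $a>0$. Insert these filters and multiply by $s/(s^2+s+\omega^2)$. ∎

For the next lemma, assign each of finitely many carriers to some $\omega_i\in\Omega$, with one main carrier for each $\omega$. Put $\mathbf G=\operatorname{diag}G(j\omega_i)$ and $\mathbf S=\operatorname{diag}S(j\omega_i)$. Let $\xi^*$ and $\hat z^*$ contain the optimal phasors of $\tilde u$ and $z$ on the main carriers, and zeros elsewhere.

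**Lemma A.2.** Let Assumptions 1–3 hold and $0<\sigma<1$. There are $\mu>0$ and distinct frequencies $\nu_i$, equal to $\omega_i$ on the main carriers and positive otherwise, with the following property. Let $F=\mu/(s+\mu)$. For every plant in $\mathcal P$ and every $\xi$ with locally square-integrable derivative, the first two equations of (12) imply
$$\hat z=\hat z^*+F\mathbf G(\xi-\xi^*)+\mathbf S\hat n+\varrho,\qquad\|\hat n\|_T\le(1+\sigma)\|n\|_T,\quad\|\varrho\|_T\le\mathcal E, \tag{A.1}$$
$$\|v-v^*\|_T\le\|\mathbf G_v(\xi-\xi^*)\|_T+\|S\|_\infty\|n\|_T+\mathcal E. \tag{A.2}$$
Here $\hat n=FW^{\mathsf T}n$ and
$$\mathcal E=\sigma\big(\|\xi-\xi^*\|_T+\|\dot\xi\|_T/\mu+\|n\|_T\big)+O(1).$$
Inequality (A.2) also holds with $e$ in place of $v$.

*Proof:* The frequency responses of $G$ and $S$ are Lipschitz, uniformly over $\mathcal P$. Choose the $\nu_i$ so close to the $\omega_i$ that replacing $\omega_i$ by $\nu_i$ in $\mathbf G$ and $\mathbf S$ costs at most $\mathcal E/2$. We make this replacement. Constants $c$ may now depend on the carriers, but not on the plant or on $\mu\le1$.

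Since the frequencies are distinct, $W^{\mathsf T}W=I+\dot\Phi$ with a bounded matrix function $\Phi$. Integration by parts, together with $|f(T)|^2\le|f(0)|^2+2\|f\|_T\|\dot f\|_T$, gives
$$\|Wf\|_T\le\|f\|_T+c\|\dot f\|_T+O(1). \tag{A.3}$$
For a filter $\Psi$, the response to $e^{j\nu t}f(t)$ differs from $\Psi(j\nu)e^{j\nu t}f(t)$ by
$$\int_0^\infty\psi(t')e^{j\nu(t-t')}\big(f(t-t')-f(t)\big)\,dt'.$$
A shift by $t'$ changes $f$ by at most $t'\|\dot f\|$ in $L_2$, and a nonzero $f(0)$ adds only a decaying term. Hence
$$\|\Psi Wf-W\operatorname{diag}(\Psi(j\nu_i))f\|_T\le c\|\Psi\|_1\|\dot f\|_T+O(1). \tag{A.4}$$

On the whole real line, both estimates hold without $O(1)$, and (A.4) also holds for the adjoint of $\Psi$. Apply them to outputs of the adjoint of $F$, use $\|sF\|_\infty=\mu$, and take adjoints. The operator norms on $L_2$ then satisfy
$$\|FW^{\mathsf T}\|\le1+c\mu,\qquad\|FW^{\mathsf T}S-\mathbf SFW^{\mathsf T}\|\le c\mu. \tag{A.5}$$
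By causality, the same bounds hold on $[0,T]$.

Put $\tilde\xi=\xi-\xi^*$. By (4) and (A.4),
$$z-W\hat z^*=W\mathbf G\tilde\xi+Sn+\varrho_1,\qquad\|\varrho_1\|_T\le c\|\dot\xi\|_T+O(1).$$
With (A.3), this proves (A.2) for small $\mu$.

For $\zeta=\hat z-\hat z^*$ and $f=\mathbf G\tilde\xi-\zeta$, the observer equation reads, up to a decaying term,
$$\zeta=F\mathbf G\tilde\xi+FW^{\mathsf T}(Sn+\varrho_1)+F(\dot\Phi f).$$
Since $\dot\Phi f=\frac{d}{dt}(\Phi f)-\Phi\dot f$, the last term has norm at most $c(\mu\|f\|_T+\|\dot f\|_T)+O(1)$. The observer equation also gives
$$\|\dot\zeta\|_T\le c\mu\big(\|\tilde\xi\|_T+\|\zeta\|_T+\|n\|_T\big)+O(1).$$
For small $\mu$, it follows that $\|\zeta\|_T\le c(\|\tilde\xi\|_T+\|\dot\xi\|_T+\|n\|_T)+O(1)$. With (A.5), the remainder in (A.1) is therefore at most $c\mu(\|\tilde\xi\|_T+\|\dot\xi\|_T/\mu+\|n\|_T)+O(1)$. Choose $c\mu\le\sigma/2$. ∎

## Appendix B

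We now construct the two probing laws. Let $\Lambda^l$ be the $l$-th exterior power of $\mathbb C^N$ with its standard inner product. Let $\iota_\xi$ be the adjoint of $\phi\mapsto\xi\wedge\phi$, and let $\Lambda^lP$ be the map induced by $P$ on $\Lambda^l$.

*Proof of Lemma 2:* We first construct a real subspace $\mathcal V$ of signals $y=(y_0,Y)$ that does not depend on $U$. We then show that membership in $\mathcal V$ certifies optimality, with the required constants.

*Step 1: The subspace.* Let $(E_a)$ be an orthonormal basis over $\mathbb R$ of the complex-linear maps $\Lambda^k\to\Lambda^{k+1}$. Consider complex-linear maps $R_l:\Lambda^l\to\Lambda^{l+1}$ for $l=0,\dots,k$, and Hermitian operators $Q_a$ on $\Lambda^k$, subject to
$$\sum_{b=1}^N\iota_{\mathsf e_b}R_l(\mathsf e_b\wedge\xi)=-(k-l+1)R_{l-1}\xi\qquad(\xi\in\Lambda^{l-1},\ 1\le l\le k), \tag{B.1}$$
$$R_k=\sum_a(\operatorname{tr}Q_a)E_a,\qquad\sum_a(\iota_\xi Q_a\phi)\wedge E_a\psi=0\qquad(\xi\in\Lambda^{k-1},\ \phi,\psi\in\Lambda^k). \tag{B.2}$$
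These conditions are real-linear. The sum in (B.1) is the same for every orthonormal basis of $\mathbb C^N$. Define the weights
$$w_l=\frac1{l\binom kl}=\frac1{(k-l+1)\binom k{l-1}}=\frac1{k\binom{k-1}{l-1}}.$$
To each solution of (B.1) and (B.2), associate $y_0=R_0(1)$ and a matrix $Y$ with two groups of columns:

1. for $1\le l\le k$ and standard basis elements $\xi\in\Lambda^{l-1}$, $\phi\in\Lambda^{l+1}$, the column $y_{l\xi\phi}$ defined by
$$y_{l\xi\phi}^{\mathsf H}f=\sqrt{w_l}\,\langle\phi,R_l(f\wedge\xi)\rangle\quad\text{for all }f\in\mathbb C^N;$$
2. for all $a$ and standard basis elements $\xi\in\Lambda^{k-1}$, $\phi\in\Lambda^k$, the column $\tau\,\iota_\xi Q_a\phi$.

Let $\mathcal V$ be the real subspace of all resulting $y$.

*Step 2: The target.* Fix $U$. Let $f_1,\dots,f_N$ be an orthonormal basis whose first $k$ vectors span $U$. Write $f_I$ for the wedge product over an index set $I$, and put $\mathsf x=f_1\wedge\dots\wedge f_k$.

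Suppose that $y\in\mathcal V$ and that all columns of $Y$ lie in $U$. The first group gives $R_k(f_b\wedge\xi)=0$ for $b>k$. Hence $R_k=\mathsf o\,\mathsf x^{\mathsf H}$ for some $\mathsf o\in\Lambda^{k+1}$. The second group shows that the range of $Q_a$ lies in $\mathbb C\mathsf x$. Since $Q_a$ is Hermitian, $Q_a=(\operatorname{tr}Q_a)\mathsf x\mathsf x^{\mathsf H}$.

Now (B.2) with $\phi=\psi=\mathsf x$ gives $(\iota_\xi\mathsf x)\wedge\mathsf o=0$. The vectors $\iota_\xi\mathsf x$ span $U$, so $\mathsf o=r\wedge\mathsf x$ for some $r\perp U$. On $\Lambda^{l-1}U$, we have $\sum_{b\le k}\iota_{f_b}(f_b\wedge\xi)=(k-l+1)\xi$. Descending through (B.1) therefore yields
$$R_l=r\wedge\Lambda^lP\quad(0\le l\le k),\qquad y_0=r. \tag{B.3}$$

Conversely, for every $r\perp U$, these formulas define a solution of (B.1) and (B.2) whose columns lie in $U$. We take its matrix $Y$ as $Y^*(P,r)$. Level $l$ of the first group contributes
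$$w_l\,l\,|R_l|^2=w_l\,l\tbinom kl|r|^2=|r|^2$$
to $|Y^*|^2$. The second group contributes $\tau^2k|R_k|^2=\tau^2k|r|^2$. This gives the stated $\kappa_1$. Equation (B.3) also shows that
$$\mathcal V\cap(U\times U^h)=\{0\}. \tag{B.4}$$

*Step 3: A telescoping identity.* Now let $y\in\mathcal V$ be arbitrary, and let $\mathsf a\in U$. With index sets $I,J\subset\{1,\dots,k\}$, put
$$s_l=\sum_{|J|=l}\langle\mathsf a\wedge f_J,R_lf_J\rangle,\qquad t_l=\sum_{b>k}\ \sum_{|I|=l-1}\langle\mathsf a\wedge f_b\wedge f_I,R_l(f_b\wedge f_I)\rangle.$$
Then $s_0=\langle\mathsf a,y_0\rangle$, and $s_k=0$ because $\mathsf a\wedge\mathsf x=0$. Write (B.1) in the basis $(f_b)$ with $\xi=f_I$, pair it with $\mathsf a\wedge f_I$, and sum over $I$. Among the terms with $b\le k$, each $J$ occurs $l$ times. Hence
$$(k-l+1)s_{l-1}=l\,s_l+t_l.$$
After multiplication by $w_l$, this reads $s_{l-1}/\binom k{l-1}-s_l/\binom kl=w_lt_l$. Summing over $l$ gives
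$$\langle\mathsf a,y_0\rangle=\sum_{l=1}^kw_lt_l. \tag{B.5}$$

For an arbitrary matrix $Y$, define $\tilde R_l:\mathbb C^N\otimes\Lambda^{l-1}\to\Lambda^{l+1}$ by $\langle\phi,\tilde R_l(f\otimes\xi)\rangle=y_{l\xi\phi}^{\mathsf H}f$ on standard basis elements $\xi,\phi$. Then $\sum_l|\tilde R_l|^2\le|Y|^2$. Define the real-linear map $L_P$ with values in $U$ by
$$\langle\mathsf a,L_PY\rangle=\sum_{l=1}^k\sqrt{w_l}\,\langle B_l(\mathsf a),\tilde R_l\rangle,\qquad B_l(\mathsf a)(f\otimes\xi)=\mathsf a\wedge P^\perp f\wedge(\Lambda^{l-1}P)\xi,$$
for $\mathsf a\in U$, with the Frobenius inner product on the right.

The map $L_P$ is continuous in $P$ and vanishes on $U^h$. Since $|B_l(\mathsf a)|^2=q\binom{k-1}{l-1}|\mathsf a|^2$, we have $\sum_lw_l|B_l(\mathsf a)|^2=q|\mathsf a|^2$. The Cauchy–Schwarz inequality and (B.5) give
$$|L_PY|\le\sqrt q\,|P^\perp Y|\quad\text{for all }Y,\qquad Py_0=L_PY\quad\text{for all }y\in\mathcal V. \tag{B.6}$$

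*Step 4: The correction.* Let $\Xi$ be the orthogonal projector onto the real orthogonal complement of $\mathcal V$, and let $P$ act on $y$ column by column. By (B.4), the map $\Xi P$ has constant rank and satisfies $(\Xi P)^+\Xi P=P$. In particular, $(\Xi P)^+$ is continuous in $P$. Set
$$\Upsilon_0(P,y)=Py_0-L_PY,\qquad\Upsilon_1(P,y)=\text{the probing part of }(\Xi P)^+\Xi y.$$
Condition (9a) with $\kappa_2=\sqrt q$ follows from (B.6). Condition (9b) follows from
$$(\Xi P)^+\Xi y=P(y-y^*)+(\Xi P)^+\Xi P^\perp(y-y^*).$$
For every $P'$, the linear map $\Upsilon(P',\cdot)$ vanishes on $\mathcal V$, which contains $y^*$. Uniform continuity on the compact set of projectors gives (9c). ∎

*Proof of Lemma 3:* Let $h=N$ and $Y^*(P,r)=|r|P$, so that $\kappa_1=\sqrt k$.

*Step 1: An exchange map.* For orthogonal projectors $P,Q$ of rank $k$, we construct a real-linear map $\mathcal L=\mathcal L_{P,Q}$ on $\mathbb C^{N\times N}$, continuous in $(P,Q)$, such that
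$$|\mathcal LX|\le|X|,\qquad\mathcal L(P^\perp Q)=PQ^\perp. \tag{B.7}$$
Put $\vartheta=\|P-Q\|_2\in[0,1]$ and $D=P+Q-I$. Then $DP=QD$, and $D^2=I-(P-Q)^2$ commutes with $P$ and $Q$. For $\vartheta<1$, the matrix $J=D(D^2)^{-1/2}$ is therefore a unitary reflection that exchanges $P$ and $Q$, cf. [8]. Hence $\mathcal L_1X=JX^{\mathsf H}J$ satisfies (B.7).

For $\vartheta>0$, the map
$$\mathcal L_2X=\frac{\operatorname{Re}\langle P^\perp Q,X\rangle}{|P^\perp Q|^2}\,PQ^\perp$$
satisfies (B.7), because $|P^\perp Q|^2=k-\operatorname{tr}PQ=|PQ^\perp|^2$. Take $\mathcal L=(1-\vartheta)\mathcal L_1+\vartheta\mathcal L_2$. This is continuous, since each map is bounded and its weight vanishes where it is undefined.

*Step 2: A residual that does not depend on $P$.* Put $t=y_0/|y_0|$, or $t=\mathsf e_1$ if $y_0=0$. Among the projectors $Q$ of rank $k$ with $Qt=0$, choose a minimizer of the norm of
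$$\rho=Y-|y_0|Q.$$
By the measurable maximum theorem, the choice can be made Borel in $y$. We claim that
$$|\rho|\le c|y-y^*|\quad\text{for every }P\text{ and }r\perp U. \tag{B.8}$$
For $r=0$, this follows from $|\rho|\le|Y|+\sqrt k|y_0|$. Otherwise, a special unitary map $O$ acting on a complex two-dimensional subspace takes $r/|r|$ to $t$, with $\|O-I\|_2=\big|t-r/|r|\big|$. Thus $|y_0|\,\|O-I\|_2\le2|y_0-r|$. Comparison with the admissible projector $OPO^{\mathsf H}$ gives $|\rho|\le|Y-Y^*|+5\sqrt k\,|y_0-r|$.

*Step 3: The correction.* Set
$$\Upsilon_0(P,y)=-P\mathcal L(P^\perp\rho)\,t,\qquad\Upsilon_1(P,y)=P\rho+P\mathcal L(P^\perp\rho).$$
By (B.7), $\mathcal L(P^\perp\rho)=\mathcal L(P^\perp Y)-|y_0|PQ^\perp$. Since $Q^\perp t=t$, we obtain
$$\Upsilon_0=Py_0-P\mathcal L(P^\perp Y)\,t,\qquad\Upsilon_1=PY-|y_0|P+P\mathcal L(P^\perp Y).$$
This proves (9a) with $\kappa_2=1$, and (9b). Finally, $t$, $Q$ and $\rho$ do not depend on $P$. Hence (B.8) and the uniform continuity of $\mathcal L$ give (9c). ∎
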